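\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ug}{\underline g}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\overline\sigma}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sumH}{\sum_{i<n}}

\begin{document}

\title{A Phase Transition in Remote Inference of Lagged Targets with Time-Variable Packet Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study remote inference of a target that lags its source by $\Upsilon$ slots. A stop-and-wait scheduler with a buffer of at least $\Upsilon$ samples chooses the length, freshness, and transmission time of each packet, and the receiver uses only the latest packet. The transmission delay is affine in the packet length, with a slope set by a Markov chain that moves once per packet. The feedback delay is bounded. We ask when the excess inference error caused by the network can be made to vanish as $\Upsilon$ grows. For a class of lagged tasks that includes noisy Gaussian auto-regressive sources, this is possible if and only if an explicit spectral radius is at least one. A bounded number of packet lengths suffices only under a stronger condition. Between the two thresholds we determine the optimal excess error up to constant factors: it is $\Theta(\Upsilon^{-\theta})$ with an explicit exponent $\theta$, and $\Theta(1/\log\Upsilon)$ at the critical point. A closed-form zero-wait policy attains these rates. For chains that either keep their state or redraw it, delay memory moves $\theta$ monotonically toward one, so memory improves the exponent of slow networks and worsens that of fast ones.
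\end{abstract}

\section{Introduction}
Digital twins, remote robots, and other intelligent systems compute on data that reach them through a network. Their accuracy depends on how many samples a packet contains and on how old those samples are, as measured by the Age of Information (AoI)~\cite{kaul}. Fresher is not always better. A basic example is a target that responds to the source after a lag, $Y_t=f(V_{t-\Upsilon})$, as when a follower robot reacts to a leader~\cite{shisher22,shisher24}. The useful sample is then $\Upsilon$ slots old.

Ar\i, Shisher, Sun, and Uysal~\cite{ari} studied such non-monotonic tasks over networks with Markovian two-way delay. They solved the scheduling problem in closed form for a constant packet length. For time-variable lengths they obtained a waiting rule and a simplified Bellman equation, to be solved numerically for each instance.

In this paper we ask what the optimal scheduler of that model can achieve. \emph{If the lag is long, and the buffer is as long as the lag, can the scheduler hide the network altogether?} A long lag permits long packets, which amortize propagation and feedback delays. However, the uncertainty in a packet's arrival time grows in proportion to its length. A late packet leaves a gap, and an early packet displaces one that is still useful.

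The answer is a sharp threshold. The time for which the current packet stays useful limits the length of the next packet, and that length determines how long the next packet stays useful. Packet lengths therefore evolve multiplicatively. Because long packets occupy more time, the threshold is set by the growth of their expectation. The excess error can vanish even when the length shrinks along a typical sequence of delay states.

We consider the affine delays in \eqref{eq:delay}, which include both networks simulated in~\cite{ari}, and the lagged tasks of Assumption~\ref{as:task}. Our contributions in this setting are as follows.
\begin{itemize}
\item We determine when a bounded number of packet lengths, and hence of trained predictors, gives vanishing excess error. It does so exactly when no cycle of delay states forces the length to shrink (Theorem~\ref{th:finite}).
\item With unrestricted lengths, the excess error can vanish if and only if a spectral radius $r(1)$ is at least one (Corollary~\ref{cor:threshold}). Between the two thresholds, we prove a lower bound for all causal signal-agnostic policies and match it, up to a constant factor, with a closed-form policy (Theorem~\ref{th:main}). The threshold and the exponent depend only on the slopes and transition probabilities of the network.
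\item For chains that keep or redraw their state, more memory can only enlarge the region of vanishing excess error, but it pulls the exponent toward one from both sides (Theorem~\ref{th:memory}).
\item For the two-state network of~\cite{ari}, with slopes $\sigma$ and $5\sigma$, a constant length gives vanishing excess error exactly when $\sigma\le1/9$. Variable lengths extend this range to $\sigma\le1/7$ for i.i.d.\ states, and to about $0.195$ for the persistent chain simulated there.
\end{itemize}

\subsection{Related Work}
The selection-from-buffer model was introduced in~\cite{shisher22,shisher24}. The works closest to ours are~\cite{shisher23}, which added packet length selection under i.i.d.\ delay, and~\cite{ari}, which added Markovian two-way delay. Both allow general error functions and characterize the optimal time-variable policy by a Bellman equation. We treat a narrower class of tasks and delays, and determine the order of the optimal value. To our knowledge, neither the threshold nor the rates were known, even for i.i.d.\ delay. Receivers that store several packets are studied for estimation in~\cite{chakraborty} and for buffered streaming in~\cite{combes}. The multiplicative dynamics studied here come from the single-packet receiver of~\cite{shisher23,ari}.

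Several of our tools are classical. Power laws for random multiplicative recursions go back to Kesten~\cite{kesten} and Goldie~\cite{goldie}; see~\cite{roitershtein} for Markovian coefficients and~\cite{altman} for multiplicative congestion control. Maximal spectral radii of controlled nonnegative matrices are studied in~\cite{howard,rothblum}. Theorem~\ref{th:memory} rests on a controlled version of Karlin's reduction principle~\cite{karlin}, which we derive from Cohen's convexity theorem~\cite{cohen} following an idea of Altenberg~\cite{altenberg}. The main new step is Lemma~\ref{lem:potential}. It shows that every scheduler obeys the multiplicative dynamics up to a charge proportional to its errors, including schedulers that wait, send oversized packets, or abandon a packet by replacing it at once.

\section{System Model}
We use the model of~\cite{ari}. Time is slotted, and the transmitter stores the latest $B$ samples of the source $V_t$. Packet $i$ is submitted at slot $S_i$ and contains $(V_{S_i-b_i},\ldots,V_{S_i-b_i-l_i+1})$, where $1\le l_i\le B$ and $0\le b_i\le B-l_i$. It is delivered at $D_i=S_i+T_i(l_i)$, and its acknowledgment (ACK) returns at $A_i=D_i+F_i$. The next packet is submitted at $S_{i+1}=A_i+\tau_{i+1}$, where $\tau_{i+1}\in\{0,1,\ldots\}$. Initially $S_1=b_1=0$ and $l_1=1$.

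\subsection{Communication Network Model}
The delay state $C_i\in\{1,\ldots,N\}$ of packet $i$ is reported in its ACK. It follows an irreducible Markov chain with transition matrix $P=[p_{cj}]$ and stationary distribution $\nu$. We assume
\begin{equation}\label{eq:delay}
T_i(l)=t_0+\lceil\sigma_{C_i}l\rceil,\qquad 1\le F_i\le\bar F,
\end{equation}
with a common integer $t_0\ge0$ and slopes $\sigma_j>0$. Let $\F_i$ denote the history at $A_i$, including the scheduler's randomization, so that $\mathbb P(C_{i+1}=j\mid\F_i)=p_{C_ij}$.

We call $j$ a \emph{successor} of $c$ if $p_{cj}>0$. Let $\mathcal U_c$ be the set of slopes of the successors of $c$, with minimum $\us_c$ and maximum $\os_c$. The extreme slopes over all states are $\smin$ and $\smax$.

\subsection{Inference Error for a Lagged Target}
For $D_i\le t<D_{i+1}$, the receiver holds packet $i$, with AoI $\Delta(t)=t-S_i+b_i$ and length $d(t)=l_i$. Its expected inference error is $\varepsilon(\Delta(t),d(t))$. Define the \emph{depth}
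\[
k(\delta,l)=\min\{\Upsilon-\delta,\ \delta+l-1-\Upsilon\}.
\]
The depth is nonnegative exactly when the packet contains $V_{t-\Upsilon}$. It is then the distance from that sample to the nearer end of the packet.

\begin{assumption}\label{as:task}
There are constants $\varepsilon_0$, $a_0,a_1>0$, and $\lambda\in(0,1)$, independent of $\Upsilon$, such that
\[
a_0\le\varepsilon(\delta,l)-\varepsilon_0\le a_1\ \text{ if }k(\delta,l)<0,\qquad
0\le\varepsilon(\delta,l)-\varepsilon_0\le a_1\lambda^{k(\delta,l)}\ \text{ if }k(\delta,l)\ge0 .
\]
\end{assumption}

Here are two examples, both with quadratic loss and the optimal predictor. If $V_t$ is i.i.d.\ and $Y_t=f(V_{t-\Upsilon})$ has finite positive variance, the assumption holds with $\varepsilon_0=0$ and $a_0=a_1=\operatorname{Var}Y_t$.

Next, let $Z_t$ be a stable Gaussian auto-regressive process, let $V_t=Z_t+N_t$ with independent white Gaussian noise of variance $\sigma_N^2>0$, and let $Y_t=Z_{t-\Upsilon}$. Take $\varepsilon_0$ to be the error of the Wiener smoother $\hat Z_t=\sum_mh_mV_{t-m}$. Its transfer function is rational and is positive and finite on the unit circle, so $h_0>0$ and $h_m$ decays geometrically. The difference $\varepsilon-\varepsilon_0$ is the squared distance from $\hat Z_{t-\Upsilon}$ to the span of the packet. Truncating the sum gives the upper bounds. If $V_{t-\Upsilon}$ is absent, the independent term $h_0N_{t-\Upsilon}$ gives the lower bound with $a_0=h_0^2\sigma_N^2$.

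Put $E_i=S_i-b_i+\Upsilon+1$. Packet $i$ contains $V_{t-\Upsilon}$ exactly when $t\in[E_i-l_i,E_i)$, and we say that it \emph{covers} these slots. A slot is a \emph{miss} if the packet held in that slot does not cover it.

\subsection{Scheduling Policies}
A policy chooses $(\tau_{i+1},l_{i+1},b_{i+1})$ as a function of $\F_i$, without observing the signal values. Let $\Pi$ be the set of these policies. The \emph{excess error} of $\pi\in\Pi$ is
\[
J(\pi)=\limsup_{H\to\infty}\frac1H\,\E_\pi\Bigg[\sum_{t=0}^{H-1}\varepsilon\big(\Delta(t),d(t)\big)\Bigg]-\varepsilon_0 .
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on the network and on $a_0,a_1,\lambda$. Constants denoted by $\kappa$ or $\kappa'$ are of the same kind and may change between occurrences. None depends on $\Upsilon$, $B$, or the policy.

\section{Co-design with a Bounded Number of Packet Lengths}
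\subsection{Problem Formulation}
The receiver needs one predictor for each packet length in use. Let $\Pi^{(K)}$ consist of the policies whose lengths $l_2,l_3,\ldots$ lie in a fixed set of at most $K$ values. The set may depend on $\Upsilon$ and $B$. We study
\begin{equation}\label{eq:PK}
J_K=\inf_{\pi\in\Pi^{(K)}}J(\pi).
\end{equation}
The case $K=1$ is the time-invariant problem of~\cite{ari}.

To motivate the next definition, ignore rounding, $t_0$, and the feedback delay. Suppose that the last state was $c$ and that the current packet covers $x$ more slots. The longest packet that is certain to arrive in time has length $l=x/\os_c$. Through the buffer position, the scheduler can make its coverage begin $ul$ slots after submission. We call $u$ the \emph{aim}. If the next state $j$ has $\sigma_j\ge u$, the packet arrives with $(1+u-\sigma_j)^+l$ covered slots left. If $\sigma_j<u$, it arrives before it is useful, and we count it as lost. Thus $x$ is multiplied by the \emph{gain}
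\begin{equation}\label{eq:gain}
g_{cj}(u)=\mathbf 1\{\sigma_j\ge u\}\,\frac{(1+u-\sigma_j)^+}{\os_c},\qquad u\in\mathcal U_c .
\end{equation}
The \emph{safe aim} $u=\us_c$ rules out early arrivals, and we write $\ug_{cj}=g_{cj}(\us_c)$. A \emph{shrinking cycle} is a closed walk in the transition graph of $P$, possibly a self-loop, along which the product of the $\ug_{cj}$ is less than one.

\subsection{The Threshold for Problem \eqref{eq:PK}}
\begin{theorem}\label{th:finite}
Assume \eqref{eq:delay} and Assumption~\ref{as:task}.
\begin{itemize}
\item[(a)] If there is no shrinking cycle, then $J_N\lesssim1/\Upsilon$ for all large $\Upsilon$ and all $B\ge\Upsilon$. A zero-wait policy whose length and buffer position depend only on the last delay state attains this bound.
\item[(b)] If there is a shrinking cycle, there is $\kappa>0$ such that $J_K\ge e^{-\kappa K}$ for all $K$, $\Upsilon$, and $B$.
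\end{itemize}
If all $p_{cj}$ are positive, case (a) occurs exactly when $2\smax-\smin\le1$, and one packet length then suffices.
\end{theorem}

\begin{proof}[Proof Sketch]
Without a shrinking cycle, a shortest-path construction assigns lengths to states so that each packet lasts until the next one arrives, up to $O(1)$ slots. For (b), a set of $K$ lengths has a large multiplicative gap not far below each of its elements. A shrinking cycle pushes the length down into that gap, and crossing it upward costs many misses. The details are in Appendix~\ref{app:finite}.
\end{proof}

\section{Co-design with Time-Variable Packet Lengths}
\subsection{Problem Formulation}
We now consider the time-variable problem of~\cite{ari},
\begin{equation}\label{eq:P}
J_{\rm opt}=\inf_{\pi\in\Pi}J(\pi).
\end{equation}
An \emph{aim rule} $\mathbf u$ selects $u_c\in\mathcal U_c$ for every state $c$. With $\rho$ denoting the spectral radius, define
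\begin{equation}\label{eq:r}
r(s)=\max_{\mathbf u}\rho\big([p_{cj}\,g_{cj}(u_c)^s]\big)\quad(s>0),\qquad
\chi=\sum_{c,j:\,p_{cj}>0}\nu_cp_{cj}\ln\ug_{cj}\in[-\infty,\infty).
\end{equation}
If $\chi>-\infty$, also define $r_0(s)=\rho([p_{cj}\ug_{cj}^{\,s}])$ for all real $s$. Entries with $p_{cj}=0$ are zero in these matrices. Thus $r(1)$ is the best growth factor of the expected length, while $\chi$ is the growth rate of its logarithm under the safe aim.

\begin{lemma}\label{lem:spectral}
\begin{itemize}
\item[(i)] For each $s>0$ there is a positive vector $v$ with
\begin{equation}\label{eq:eig}
\max_{u\in\mathcal U_c}\sum_jp_{cj}\,g_{cj}(u)^s\,v_j=r(s)\,v_c\quad\text{for all }c .
\end{equation}
\item[(ii)] If $\chi<0$ and $r(1)\ge1$, then $r(s)=1$ has a unique root $s^*\in(0,1]$, and $r<1$ on $(0,s^*)$.
\item[(iii)] If $\chi\ge0$ and there is a shrinking cycle, then $r_0(s)=1$ has a smallest root $s^*$. It is zero if $\chi=0$ and negative if $\chi>0$. Moreover, $r_0<1$ on $(s^*,0)$ and $r_0>1$ outside $[s^*,0]$. In particular, $r(1)>1$.
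\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:spectral}. Parts (ii) and (iii) define $s^*$, and we put $\theta=1-s^*$.

\subsection{Order-Optimal Solution to \eqref{eq:P}}
If $s^*>0$, let $u_c^*$ attain the maximum in \eqref{eq:eig} at $s=s^*$. If $s^*\le0$, let $u^*_c=\us_c$. Put
\[
\mu(l)=\big\lfloor(1+|s^*|)\log_{1/\lambda}l\big\rfloor,\qquad \bar x=\big\lfloor\Upsilon/(1+1/\smin)\big\rfloor .
\]
The \emph{core} of a packet of length $l$ is the interval of slots in which its depth is at least $\mu(l)$. At time $A_i$, let $(\delta,d,c)=(\Delta(A_i),d(A_i),C_i)$. The scheduler computes the time left in the current core and clips it to $[x_0,\bar x]$, where $x_0$ is a fixed integer:
\begin{equation}\label{eq:reserve}
x_i=\big(\Upsilon+1-\delta-\mu(d)\big)\,\mathbf 1\{k(\delta,d)\ge\mu(d)\},\qquad X_i=\min\{\max\{x_i,x_0\},\bar x\}.
\end{equation}
It then chooses
\begin{equation}\label{eq:policy}
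\tau_{i+1}=0,\qquad l_{i+1}=\Big\lfloor\frac{X_i-t_0}{\os_c}\Big\rfloor,\qquad
b_{i+1}=\Upsilon+1-l_{i+1}+\mu(l_{i+1})-t_0-\lceil u_c^*l_{i+1}\rceil .
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:delay} and Assumption~\ref{as:task}, and suppose that there is a shrinking cycle.
\begin{itemize}
\item[(a)] If $r(1)<1$, then $J_{\rm opt}\gtrsim1$ for all $\Upsilon$ and $B$.
\item[(b)] If $r(1)\ge1$, then for all large $\Upsilon$ and all $B\ge\Upsilon$,
\begin{equation}\label{eq:rate}
J_{\rm opt}\asymp\Bigg(\sum_{m=1}^{\Upsilon}m^{-s^*}\Bigg)^{-1}\asymp
\begin{cases}\Upsilon^{-\theta},&\text{if }r(1)>1,\\ 1/\ln\Upsilon,&\text{if }r(1)=1.\end{cases}
\end{equation}
The policy \eqref{eq:reserve}--\eqref{eq:policy} attains this order for a suitable $x_0$ that depends only on the network and on $\lambda$. The lower bound holds for every $B$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
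The proof has three steps.

\textbf{Step 1:} For $\chi<0$, we apply Lemma~\ref{lem:potential} to potentials built from \eqref{eq:eig}. A linear potential gives (a). The minimum of two power functions shows that, under any policy, packets of length at least $m$ are at most $O(m^{-s^*})$ times as frequent as misses. Summing over $m\le\Upsilon$ gives the lower bound.

\textbf{Step 2:} For $\chi\ge0$, we separate decisions that risk a miss from those that do not. The latter obey the safe gains exactly, which gives the same lower bound.

\textbf{Step 3:} Under \eqref{eq:policy}, $X_i$ is multiplied by at least the gain \eqref{eq:gain} at each ACK, up to clipping and a logarithmic loss. Slightly perturbed potentials absorb this loss and give the upper bound.

The complete argument is in Appendix~\ref{app:main}.
\end{proof}

If there is no shrinking cycle, then $r(1)\ge1$, as shown in Appendix~\ref{app:finite}. Theorems~\ref{th:finite} and~\ref{th:main} therefore answer our question for every network of the form \eqref{eq:delay}.

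\begin{corollary}\label{cor:threshold}
Assume \eqref{eq:delay} and Assumption~\ref{as:task}, and let $\Upsilon\to\infty$ with $B\ge\Upsilon$. Then $J_{\rm opt}\to0$ if and only if $r(1)\ge1$. If in addition there is a shrinking cycle, then $J_K/J_{\rm opt}\to\infty$ for every fixed $K$.
\end{corollary}

In particular, matching the packet length to the last delay state is not enough between the two thresholds. The length in \eqref{eq:policy} also depends on the AoI, which carries the product of the past gains. The aims and the exponent come from an $N$-dimensional eigenvalue problem whose size does not grow with $B$. The feedback delay and $t_0$ affect only the constants, and waiting cannot improve the order.

\subsection{The Effect of Delay Memory}
Consider the chains
\begin{equation}\label{eq:sticky}
P_\alpha=(1-\alpha)I+\alpha\mathbf 1\nu^{\top},\qquad 0<\alpha\le1,
\end{equation}
with a fixed positive $\nu$. Such a chain redraws its state with probability $\alpha$ and otherwise keeps it. Hence $\alpha=1$ gives i.i.d.\ states, and a smaller $\alpha$ means more memory. The value of $\chi$ does not depend on $\alpha$.

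\begin{theorem}\label{th:memory}
Consider \eqref{eq:sticky} with $2\smax-\smin>1$. If $\smax\ge1$, then $r(1)<1$ for all $\alpha$. If $\smax<1$, then $r(1)\ge1$ exactly on an interval $0<\alpha\le\alpha_0$, where $\alpha_0\ge1-\smax$. On this interval:
\begin{itemize}
\item[(a)] if $\chi<0$, then $\theta<1$ and $\theta$ is non-increasing in $\alpha$;
\item[(b)] if $\chi=0$, then $\theta=1$;
\item[(c)] if $\chi>0$, then $\theta>1$ and $\theta$ is non-decreasing in $\alpha$.
\end{itemize}
In each case, $\theta\to1$ as $\alpha\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:memory}. On a slow network ($\chi<0$), long packets arise from rare runs of fast states. On a fast network ($\chi>0$), misses arise from rare runs of slow states. Memory makes both kinds of run more likely, which explains its opposite effects in (a) and (c).

\section{Numerical Examples}
We evaluate these formulas for the two-state network of~\cite{ari}. It has slopes $\sigma$ and $5\sigma$, and $p_{12}=p_{21}=\alpha/2$ with $0<\alpha<2$. A shrinking cycle exists exactly when $\sigma>1/9$. For $1/9<\sigma<1/5$, the safe gains into the two states are $g_1=1/(5\sigma)$ and $g_2=(1-4\sigma)/(5\sigma)$. Thus $\chi$ changes sign at $\sigma=(\sqrt{29}-2)/25\approx0.135$.

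For $\alpha\le1$ the safe rule attains $r(s)$. To see this, put $a=\alpha/2\le q=1-a$ and $\xi=(1-4\sigma)^s$, and divide all matrices by $g_1^s$. The safe matrix is $\left[\begin{smallmatrix}q&a\xi\\a&q\xi\end{smallmatrix}\right]$. Two of the other three are triangular with radius $q$. The last is $\left[\begin{smallmatrix}0&a\\a&q\xi\end{smallmatrix}\right]$, with radius $z\le q(1+\xi)$. At $z$, the characteristic polynomial of the safe matrix equals $a^2(1-\xi-q/z)\le0$, so the safe radius is at least $z$.

For $\alpha=1$ we get $r(1)=(1-2\sigma)/(5\sigma)$, so the threshold is $\sigma=1/7$. For $\alpha=1/20$ it is about $0.195$. When $\alpha\le1$ and $s^*\ne0$, the exponent satisfies
\[
\frac1{g_1^{s^*}-1}+\frac1{g_2^{s^*}-1}=\frac{2(1-\alpha)}{\alpha}.
\]
Table~\ref{tab} lists some values. Every constant length has an error floor in all nine cases.

\begin{table}[h]
\centering
\caption{The exponent $\theta$. ``Floor'' means $r(1)<1$.}\label{tab}
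\begin{tabular}{lccc}
\hline
&$\alpha=1$&$\alpha=1/2$&$\alpha=1/20$\\\hline
$\sigma=1/8$&3.25&1.78&1.06\\
$\sigma=0.14$&0.35&0.78&0.98\\
$\sigma=1/6$&floor&floor&0.89\\\hline
\end{tabular}
\end{table}

The maximization over aims is needed when the states tend to alternate. For $\alpha=1.9$ and $\sigma=1/6$, the safe rule has radius $0.70$ at $s=1$. Aiming at the slow state after each fast packet raises the radius to $1.15$. Here the scheduler obtains vanishing excess error by accepting that some packets will arrive too early to be used.

\section{Conclusion}
For lagged targets and affine Markovian delays, a spectral radius decides whether a stop-and-wait scheduler can make the excess inference error vanish. Where this requires an unbounded number of packet lengths, a closed-form multiplicative policy attains the optimal rate. We have not determined the leading constants or the height of the error floor. The results also rely on two features of the model in~\cite{ari}: the delay state is fixed during a transmission, and the receiver keeps only the latest packet.

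\appendices

\section{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}
\textbf{(i)} Let $(Tv)_c$ be the left-hand side of \eqref{eq:eig}. By Brouwer's theorem, the map $v\mapsto(v+Tv)/\|v+Tv\|_1$ has a fixed point in the probability simplex. At this point $Tv=\beta v$ for some $\beta\ge0$. Since $g_{cj}(\sigma_j)=1/\os_c>0$, the conditions $v_j>0$ and $p_{cj}>0$ imply $\beta v_c>0$. Irreducibility gives $v>0$. The matrix $Q$ of every aim rule satisfies $Qv\le\beta v$, with equality for a maximizing rule. Hence $\beta=r(s)$.

For the other parts we use Kingman's theorem~\cite{kingman}: if each entry of a nonnegative matrix is log-convex in $s$ or identically zero, so is its spectral radius. Thus $r$ and $r_0$ are convex. When $\chi>-\infty$, $r_0(s)$ is a simple eigenvalue of an irreducible matrix. It is therefore analytic, with $r_0(0)=1$ and, by first-order perturbation, $r_0'(0)=\chi$.

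\textbf{(ii)} Suppose that a rule has zero gain on some transition of positive probability. As $s\downarrow0$, its matrix tends to $P$ with at least one positive entry deleted, whose radius is less than one. A rule without such a zero is the safe rule, and then $r_0'(0)=\chi<0$. So $r(s)<1$ for all small $s>0$. Continuity gives a root in $(0,1]$, and convexity gives $r<1$ to the left of any root.

\textbf{(iii)} A shrinking cycle gives $r_0(s)\to\infty$ as $s\to-\infty$. Hence $r_0$ is convex, analytic, and constant on no interval. The claims follow from $r_0(0)=1$, $r_0'(0)=\chi\ge0$, and $r(1)\ge r_0(1)$. \hfill$\square$

\section{A Potential Inequality for All Policies}\label{app:potential}
From here on, $p$ is the smallest positive entry of $P$, and $G=\max\{1,1/\smin\}$, so that every gain is at most $G$. Fix a policy and a horizon $H$. Let $n=\min\{i:A_i\ge H\}$, let $M(H)$ be the expected number of misses before $H$, and put $z_i=\os_{C_i}l_{i+1}$. Terms written $o(H)$ refer to $H\to\infty$ with everything else fixed.

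The stopping time $n$ is bounded, and $\{i<n\}\in\F_i$. Every bounded adapted sequence $\Phi_i$ therefore satisfies
\begin{equation}\label{eq:tele}
\E\sumH\E[\Phi_{i+1}-\Phi_i\mid\F_i]=\E[\Phi_n-\Phi_1]=o(H).
\end{equation}
We call the conditional expectation in this sum the \emph{drift}. Since $E_i-D_i\le\Upsilon$, packet $i$ covers at most $\min\{l_i,\Upsilon\}$ slots from its delivery onward. Together with Assumption~\ref{as:task}, this gives
\begin{equation}\label{eq:time}
H\le M(H)+\E\sumH\min\{l_{i+1},\Upsilon\}+o(H),\qquad J(\pi)\ge a_0\limsup_{H\to\infty}\frac{M(H)}H .
\end{equation}

Call a family of functions $f_c:[0,\infty)\to[0,\infty)$ \emph{admissible} if each $f_c$ is non-decreasing, $f_c(0)=0$, and $f_c(z+m)\le f_c(z)+m$ for all $z\ge0$ and all integers $m\ge0$. Given the first two conditions, the third holds if $f_c$ is $1$-Lipschitz, or if $f_c$ is concave with $f_c(1)\le1$. Define
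\[
(\G f)_c(z)=\max_{u\in\mathcal U_c}\sum_jp_{cj}\,f_j\big(g_{cj}(u)z\big).
\]

\begin{lemma}\label{lem:potential}
For every policy and every admissible $f$,
\[
\E\sumH(f-\G f)_{C_i}(z_i)\le\frac2{p^2}M(H)+o(H).
\]
\end{lemma}

\begin{proof}
Let $e_i=(E_i-l_i-D_i)^+$ be the number of slots by which packet $i$ is early, and let $y_i=(E_i-D_i-1)^+$. The sequence
\[
W_i=\big(f_{C_i}(y_i)-e_i/p\big)^+
\]
is bounded and adapted. Let $M_i$ be the number of misses in $[D_i,D_{i+1})$, capped at $\lceil\smax B\rceil$. The cap is at least $z_i$, and it ensures that $\E\sumH M_i\le M(H)+o(H)$. Condition on $\F_i$ and write $c=C_i$, $l=l_{i+1}$, $z=z_i$.

\textbf{(i) The cost of a long packet.} Let $m$ be the value that $M_i$ takes if the next state has slope $\os_c$. Then $\E[M_i\mid\F_i]\ge pm$. In that state at least $z$ slots lie strictly between $D_i$ and $D_{i+1}$, and packet $i$ covers at most $y_i$ of them. It also covers none of the first $e_i$ slots from $D_i$ onward. Hence
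\[
z\le y_i+m,\qquad m\ge\min\{e_i,z\}.
\]
If $m\ge e_i$, then $f_c(z)\le f_c(y_i)+m\le W_i+(1+1/p)m$. Otherwise $m\ge z$, and $f_c(z)\le m$. In both cases,
\begin{equation}\label{eq:A}
f_c(z)\le W_i+\frac2{p^2}\E[M_i\mid\F_i].
\end{equation}

\textbf{(ii) The value of the next packet.} Let $e^{(j)},y^{(j)},W^{(j)}$ be the values of $e_{i+1},y_{i+1},W_{i+1}$ when $C_{i+1}=j$. If $j$ and $h$ are successors of $c$ with $\sigma_j\ge\sigma_h$, delivery in state $j$ is later than in state $h$ by at least $(\sigma_j-\sigma_h)l-1$ slots. Therefore
\begin{equation}\label{eq:y}
y^{(j)}\le e^{(h)}+(1+\sigma_h-\sigma_j)^+l=e^{(h)}+g_{cj}(\sigma_h)z .
\end{equation}
Choose a successor $h$ of smallest slope among those with $W^{(h)}>0$. Successors with smaller slopes have $W^{(j)}=0$. For the others we use \eqref{eq:y} and admissibility, and we keep the penalty $-e^{(h)}/p$ only in the term $j=h$. This gives
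\begin{equation}\label{eq:B}
\E[W_{i+1}\mid\F_i]\le\sum_jp_{cj}f_j\big(g_{cj}(\sigma_h)z\big)+e^{(h)}-\frac{p_{ch}}p\,e^{(h)}\le(\G f)_c(z).
\end{equation}
If no such $h$ exists, then $W_{i+1}=0$ and the final bound is trivial.

By \eqref{eq:A} and \eqref{eq:B}, the drift of $W_i$ is at most $2p^{-2}\E[M_i\mid\F_i]-(f-\G f)_c(z)$. Now apply \eqref{eq:tele}.
\end{proof}

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}
\textbf{(a)} Every transition lies on a cycle, so all safe gains are positive. Let $w_j$ be the smallest product of safe gains over walks that end at $j$, including the empty walk. Deleting a cycle does not increase a product, so the minimum is attained. It satisfies
\[
0<w_j\le1,\qquad w_j\le w_c\,\ug_{cj}\quad\text{whenever }p_{cj}>0 .
\]
In particular $\sum_jp_{cj}\ug_{cj}/w_j\ge1/w_c$, so $r(1)\ge1$, as used in Corollary~\ref{cor:threshold}.

Let $\bar x=\lfloor\Upsilon/(1+1/\smin)\rfloor$. In state $c$, send at once a packet with
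\[
l^{(c)}=\lfloor(\bar x-t_0)w_c/\os_c\rfloor,\qquad b^{(c)}=\Upsilon+1-l^{(c)}-t_0-\lceil\us_cl^{(c)}\rceil .
\]
For large $\Upsilon$ we have $l^{(c)}\asymp\Upsilon$ and $0\le b^{(c)}\le\Upsilon-l^{(c)}$, so this is feasible. The coverage of the packet begins at its earliest possible delivery time. It ends at least $(1+\us_c)l^{(c)}$ slots after submission. If the packet meets state $j$, it is replaced at most
\[
\sigma_jl^{(c)}+\os_jl^{(j)}+O(1)\le\sigma_jl^{(c)}+\ug_{cj}\os_cl^{(c)}+O(1)=(1+\us_c)l^{(c)}+O(1)
\]
slots after submission. Each packet thus causes $O(1)$ misses, and its covered slots add at most $2a_1/(1-\lambda)$ to the excess error. Submissions are $\gtrsim\Upsilon$ slots apart, so $J\lesssim1/\Upsilon$.

If all $p_{cj}$ are positive, the smallest safe gain is $(1+\smin-\smax)^+/\smax$, and it occurs on a self-loop. So there is no shrinking cycle exactly when $2\smax-\smin\le1$. Then $w\equiv1$ and all $l^{(c)}$ are equal.

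\textbf{(b)} Choose $g_0\in(0,1)$ so small that the gains $\tilde g_{cj}=\max\{\ug_{cj},g_0\}$ still have product less than one along some cycle. For a large enough $q\ge1$, the irreducible matrix $[p_{cj}\tilde g_{cj}^{-q}]$ has radius at least $2$. Let $w\ge1$ be a right Perron vector of this matrix. Choose $R>1$ with $\max_jw_j\,(g_0R)^{-q}\le p/2$. For $L>0$, put
\[
f_c(z)=\frac Lq\big(1-w_c(L/z)^q\big)^+,\qquad f_c(0)=0 .
\]
These functions vanish on $[0,L]$ and are non-decreasing and $1$-Lipschitz. So $f$ is admissible, and $f=\G f=0$ for $z\le L/G$.

Let $z\ge RL$ and $\xi=w_c(L/z)^q\le p/2$. For the safe aim, the sum defining $(\G f)_c(z)$ is at most $\sum_jp_{cj}f_j(\tilde g_{cj}z)\le(L/q)(1-2\xi)$. Any other aim has zero gain at a fastest successor, so its sum is at most $(L/q)(1-p)\le(L/q)(1-2\xi)$. Hence
\begin{equation}\label{eq:gap}
(f-\G f)_c(z)\ge(L/q)(L/z)^q\qquad\text{for }z\ge RL .
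\end{equation}

Under a policy in $\Pi^{(K)}$, $z_i$ takes at most $NK$ values. Fix one of them, $\zeta$. For $L=\zeta R^{-1}(GR)^{-m}$ with $m=0,\ldots,NK$, the intervals $(L/G,RL)$ are disjoint, so one of them contains none of the values. For that $L$, the difference $f-\G f$ is nonnegative at every value. By \eqref{eq:gap}, it is at least $\zeta e^{-\kappa K}$ at $\zeta$. Lemma~\ref{lem:potential} gives
\[
\E\sumH z_i\mathbf 1\{z_i=\zeta\}\lesssim e^{\kappa K}M(H)+o(H).
\]
Sum over $\zeta$, use $l_{i+1}\le z_i/\smin$ in \eqref{eq:time}, and increase $\kappa$ to absorb the remaining factors. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
When $r(1)\ge1$, write $\Gamma=\sum_{m=1}^\Upsilon m^{-s^*}$. By Lemma~\ref{lem:spectral}, $s^*=1$ exactly when $r(1)=1$. This gives the second equivalence in \eqref{eq:rate}.

\textbf{Step 1: Lower bounds for $\chi<0$.} Suppose that $r(1)<1$. Take $v\le1$ from \eqref{eq:eig} at $s=1$, and let $f_c(z)=v_cz$. Then $(f-\G f)_c(z)=(1-r(1))v_cz$. Lemma~\ref{lem:potential} gives $\E\sumH l_{i+1}\lesssim M(H)+o(H)$, and \eqref{eq:time} proves (a).

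Now suppose that $r(1)\ge1$, so that $s^*\in(0,1]$. Let $s=s^*/2$, for which $r(s)<1$. Let $v$ and $v'$ solve \eqref{eq:eig} at $s^*$ and $s$, scaled so that $v'\le v\le1$. For $L>0$, put
\[
f_c(z)=\min\{v_cz^{s^*},\ v'_cL^{s}z^{s}\}.
\]
Each $f_c$ is non-decreasing and concave, with $f_c(0)=0$ and $f_c(1)\le1$, so $f$ is admissible. By \eqref{eq:eig},
\[
(\G f)_c(z)\le\min\{v_cz^{s^*},\ r(s)v'_cL^sz^s\}.
\]
Thus $f-\G f\ge0$ everywhere. For $z\ge L$ the second term attains the minimum in $f_c$, so $(f-\G f)_c(z)\gtrsim L^{s^*}$. Taking $L=\smin m$ in Lemma~\ref{lem:potential}, we obtain
\[
\E\sumH\mathbf 1\{l_{i+1}\ge m\}\lesssim m^{-s^*}M(H)+o(H).
\]
Summing over $m\le\Upsilon$ and using \eqref{eq:time} gives $J(\pi)\gtrsim1/\Gamma$.

\textbf{Step 2: Lower bound for $\chi\ge0$.} Here $s^*\le0$ and all safe gains are positive. If $s^*<0$, let $\psi_c(x)=-w^*_cx^{s^*}$, where $w^*$ is a positive right Perron vector for $r_0(s^*)=1$. If $s^*=0$, let $\psi_c(x)=\ln x+h_c$, where $h_c=\sum_jp_{cj}(\ln\ug_{cj}+h_j)$. This Poisson equation is solvable because $\chi=0$. In both cases,
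\begin{equation}\label{eq:psi}
\sum_jp_{cj}\psi_j(\ug_{cj}x)=\psi_c(x),\qquad\psi_c'(x)\asymp x^{s^*-1}\qquad(x>0).
\end{equation}
Let $w$ be a positive right Perron vector for $r_0(1)>1$. For a small $\eta>0$ independent of $\Upsilon$, the functions
\[
\Lambda_c(x)=\psi_c(x)-\eta\,\Upsilon^{s^*-1}w_cx
\]
are increasing on $(0,G\Upsilon]$.

Let $U_i\le\min\{l_i,\Upsilon\}$ be the number of slots $t\ge A_i$ covered by packet $i$. Let $g_*$ be the minimum of $1$ and all the safe gains. Put $\hat U_i=\max\{U_i,g_*\}$ and $\Phi_i=\Lambda_{C_i}(\hat U_i)$. Cap the number of misses in $[A_i,A_{i+1})$ at $\lceil\smax B\rceil$, and let $m_i$ be its conditional expectation given $\F_i$. Then $\E\sumH m_i\le M(H)+o(H)$. We claim that
\begin{equation}\label{eq:drift2}
\E[\Phi_{i+1}-\Phi_i\mid\F_i]\le\kappa'm_i-\kappa\Upsilon^{s^*-1}\hat U_i .
\end{equation}

First suppose that, for every successor $j$ of $c=C_i$, none of the slots $A_i,\ldots,D_{i+1}$ is a miss. Considering a slowest successor gives $U_i\ge\max\{1,z_i\}$, so $\hat U_i=U_i$. For a fastest successor $h$ we get $e^{(h)}=0$. By \eqref{eq:y}, $U_{i+1}\le y_{i+1}\le\ug_{cj}U_i$ when $C_{i+1}=j$. Also $g_*\le\ug_{cj}U_i$, so $\hat U_{i+1}\le\ug_{cj}\hat U_i$. By monotonicity and \eqref{eq:psi}, the drift is at most $-\eta(r_0(1)-1)w_c\Upsilon^{s^*-1}\hat U_i$. This proves \eqref{eq:drift2} in this case.

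Otherwise $m_i\ge p$. Considering a slowest successor gives $z_i\le U_i+m_i/p$. Hence $\hat U_{i+1}\le z_i/\smin\lesssim m_i\hat U_i$. The increase of $\psi$ is therefore $\lesssim m_i$ when $s^*=0$. The same holds when $s^*<0$, because $\psi$ is then bounded on $[g_*,\infty)$. Finally, $\Upsilon^{s^*-1}\hat U_i\le1\le m_i/p$. So \eqref{eq:drift2} holds for a large enough $\kappa'$.

By \eqref{eq:tele} and \eqref{eq:drift2}, $\E\sumH\hat U_i\lesssim\Upsilon^{1-s^*}M(H)+o(H)$. At most $U_i+\bar F\lesssim\hat U_i$ slots of $[A_i,A_{i+1})$ are not misses. Thus $H\lesssim\Upsilon^{1-s^*}M(H)+o(H)$, and $J(\pi)\gtrsim1/\Gamma$.

\textbf{Step 3: Performance of the policy.} We take $x_0$ large, and then $\Upsilon$ so large that $\bar x\ge x_0$. Write $c=C_i$, $X=X_i$, $l=l_{i+1}$, and $g_{cj}=g_{cj}(u^*_c)$.

For large $x_0$ we have $1\le X/(2\smax)\le l\le X/\smin$ and $\mu(l)+1\le\lceil u_c^*l\rceil$. Also $t_0+\lceil\os_cl\rceil\le X$. These bounds give $0\le b_{i+1}\le\Upsilon-l$, so the policy is feasible. Each packet is delivered within $X$ slots, and its core begins $t_0+\lceil u^*_cl\rceil$ slots after submission. Since $A_{i+1}-A_i\gtrsim X_i$,
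\begin{equation}\label{eq:sumX}
\E\sumH X_i\lesssim H+o(H).
\end{equation}

Suppose that $C_{i+1}=j$ and $g_{cj}>0$. Then the core has begun by the delivery time, so
\[
x_{i+1}\ge\lceil u^*_cl\rceil+l-2\mu(l)-\lceil\sigma_jl\rceil-\bar F\ge g_{cj}\os_cl-1-2\mu(l)-\bar F .
\]
Because $\os_cl\ge X-t_0-\smax$, there is a constant $\kappa_0$, independent of $x_0$, such that
\begin{equation}\label{eq:rec}
X_{i+1}\ge\min\{g_{cj}X-\kappa_0\ln X,\ \bar x\}.
\end{equation}
This bound is trivial when $g_{cj}=0$.

Next we bound the excess error. The core of packet $i+1$ contributes at most $2a_1\lambda^{\mu(l)}/(1-\lambda)\lesssim X^{-1-|s^*|}$ in total. A slot outside the core of the held packet contributes at most $a_1$. The interval $[A_i,D_{i+1})$ has no such slot if $x_i\ge x_0$, and at most $x_0$ of them otherwise. The interval $[D_{i+1},A_{i+1})$ has at most $\bar F$ of them. Under the safe aim it has none unless $x_{i+1}=0$. So, under the safe aim, such slots occur only if $X_i=x_0$ or $X_{i+1}=x_0$. Once $x_0$ is fixed, the expected total excess error $\mathcal E(H)$ before $H$ therefore satisfies
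\begin{equation}\label{eq:cost}
\mathcal E(H)\lesssim\E[n]+o(H)\quad\text{if }s^*>0,\qquad
\mathcal E(H)\lesssim\E\sumH X_i^{s^*-1}+o(H)\quad\text{if }s^*\le0 .
\end{equation}

\emph{(i) The case $s^*>0$.} Let $s=s^*/2$. Take the vectors $v$ and $v'$ of \eqref{eq:eig} at $s^*$ and $s$, where $v$ is the vector that defines $u^*$, and now scale them so that $v\le1\le v'$. Put $\Lambda_c(x)=(v_cx^{s^*}-v'_cx^s)^+$ for $x\ge0$ and $\Lambda_c(x)=0$ for $x<0$. These functions vanish for $x\le1$ and are non-decreasing and $1$-Lipschitz. For $X\ge x_0$ with $x_0$ large, \eqref{eq:eig} gives
\begin{equation}\label{eq:drift3}
\sum_jp_{cj}\Lambda_j(g_{cj}X-\kappa_0\ln X)\ge v_cX^{s^*}-r(s)v'_cX^s-\kappa_0\ln X\ge\Lambda_c(X)+1 .
\end{equation}
Fix an integer $1\le m\le\bar x/G$, and let $\Phi_i=\Lambda_{C_i}(\min\{X_i,Gm\})$. This sequence takes values in $[0,(Gm)^{s^*}]$. If $X_i<m$, then $g_{cj}X_i\le Gm\le\bar x$, so the drift is at least $1$ by \eqref{eq:rec} and \eqref{eq:drift3}. Otherwise the drift is at least $-(Gm)^{s^*}$. By \eqref{eq:tele},
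\[
m^{-s^*}\E[n]\lesssim\E\sumH\mathbf 1\{X_i\ge m\}+o(H).
\]
Sum over $m$, and use \eqref{eq:sumX} and $\bar x/G\asymp\Upsilon$. We obtain $\Gamma\,\E[n]\lesssim H+o(H)$. Now \eqref{eq:cost} gives $J\lesssim1/\Gamma$.

\emph{(ii) The case $s^*\le0$.} Here $g_{cj}=\ug_{cj}$. Let $w'$ be a positive right Perron vector for $r_0(s^*-\frac12)>1$, and put
\[
\Lambda_c(x)=\psi_c(x)+w'_cx^{s^*-1/2}.
\]
By \eqref{eq:psi}, there is $x_1$ such that $0\le\Lambda_c'(x)\lesssim x^{s^*-1}$ for $x\ge x_1$. Take $x_0\ge x_1$ so large that $\ug_{cj}X-\kappa_0\ln X\ge\max\{x_1,\ug_{cj}X/2\}$ for all $X\ge x_0$ and all transitions $(c,j)$. Applying the mean value theorem to each term of the minimum in \eqref{eq:rec}, we get
\[
\Lambda_j(X_{i+1})\ge\Lambda_j(\ug_{cj}X)-\kappa'X^{s^*-1}\ln X-\kappa'\Upsilon^{s^*-1}X,
\]
with $\kappa'$ independent of $x_0$. By \eqref{eq:psi}, the drift of $\Lambda_{C_i}(X_i)$ is therefore at least
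\[
\big(r_0(s^*-\tfrac12)-1\big)w'_cX^{s^*-1/2}-\kappa'X^{s^*-1}\ln X-\kappa'\Upsilon^{s^*-1}X\ \ge\ X^{s^*-1}-\kappa'\Upsilon^{s^*-1}X,
\]
provided that $x_0$ is large. Equations \eqref{eq:tele} and \eqref{eq:sumX} give $\E\sumH X_i^{s^*-1}\lesssim\Upsilon^{s^*-1}H+o(H)$. By \eqref{eq:cost}, $J\lesssim\Upsilon^{s^*-1}\asymp1/\Gamma$. \hfill$\square$

\section{Proof of Theorem~\ref{th:memory}}\label{app:memory}
All entries of $P_\alpha$ are positive, so $g_{cj}(u)=g_j(u)$ depends on neither $c$ nor $\alpha$. We have $g_j(u)\le1/\smax$, with equality only if $\sigma_j=u$. If $\smax>1$, every row sum at $s=1$ is less than one. The same holds if $\smax=1$, since the hypothesis then forces two distinct slopes. In both cases $r(1)<1$. Assume from now on that $\smax<1$, so that all safe gains are positive.

We show that $r(s)$ is non-increasing in $\alpha$ for each $s>0$. The matrix of an aim rule is $(1-\alpha)D+\alpha Q$, where $D=\operatorname{diag}(g_c(u_c)^s)$ and $Q=[\nu_jg_j(u_c)^s]$. Cohen's theorem~\cite{cohen} states that the dominant eigenvalue of a matrix with nonnegative off-diagonal entries is a convex function of its diagonal. So $\varphi(t)=\rho(Q+tD)$ is convex for $t\ge0$. The radius of the rule is $\alpha\varphi((1-\alpha)/\alpha)$. This is the restriction of the perspective of $\varphi$ to a line, so it is convex in $\alpha$. The maximum $r(s)$ over rules is therefore convex in $\alpha$.

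At $\alpha=1$, the radius of any rule is at most its largest row sum. Hence $r(s)=\max_u\sum_j\nu_jg_j(u)^s$ there, and a rule with the same aim $u$ in every state attains it. For this aim, put $d_j=g_j(u)^s$, so that $D=\operatorname{diag}(d_j)$. At a general $\alpha$, its matrix $P_\alpha D$ has the same spectrum as $D^{1/2}P_\alpha D^{1/2}$, which is self-adjoint in $L^2(\nu)$. The Rayleigh quotient at the vector $(\sqrt{d_j})$ gives
\[
\rho(P_\alpha D)\ge\frac{(1-\alpha)\sum_j\nu_jd_j^2+\alpha\big(\sum_j\nu_jd_j\big)^2}{\sum_j\nu_jd_j}\ge\sum_j\nu_jd_j .
\]
Thus $r(s)$ is convex on $(0,1]$ and is smallest at $\alpha=1$, so it is non-increasing. Applying the same argument to the safe rule alone shows that $r_0(s)$ is non-increasing in $\alpha$ for every real $s$.

The rule $u_c=\sigma_c$ has diagonal entries at least $(1-\alpha)\smax^{-s}$, so
\begin{equation}\label{eq:diag}
r(s)\ge(1-\alpha)\smax^{-s}.
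\end{equation}
With continuity and monotonicity at $s=1$, this proves the claim about $\alpha_0$.

If $\chi<0$, then $s^*$ is the smallest positive $s$ with $r(s)\ge1$. It is therefore non-decreasing in $\alpha$, and \eqref{eq:diag} gives $s^*\le\ln(1-\alpha)/\ln\smax$. If $\chi=0$, then $s^*=0$. If $\chi>0$, then $s^*$ is the largest negative $s$ with $r_0(s)\ge1$, so it is non-increasing in $\alpha$. In this case let $g_*<1$ be the smallest safe gain. It occurs on a self-loop, so $r_0(s)\ge(1-\alpha)g_*^s$ and $|s^*|\le\ln(1-\alpha)/\ln g_*$. Both bounds on $|s^*|$ tend to zero with $\alpha$. Since $\theta=1-s^*$, the theorem follows. \hfill$\square$

\end{document}
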